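# Sharp bounds on how much actuator selection matters in consensus networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizing actuator locations is worthwhile only if different locations lead to different costs. We study the ratio between the linear quadratic regulator costs of the worst and the best sets of $k$ actuators among $n$ nodes. For symmetric dynamics with spectral radius $\rho$, the known bound on this ratio grows like $1/(1-\rho)$ and says nothing at marginal stability. We consider connected undirected consensus networks with weights bounded below, identity cost matrices, and $k\le n/2$. For every $n$, $k$ and $0<\rho\le1$ we determine the largest possible ratio in this class up to constant factors. At $\rho=1$ the largest ratio of average costs has order $n^{1/4}$ for one actuator and $\sqrt{nk}$ for two or more. For worst-case costs the orders are $n^{3/8}$ and $n^{3/4}k^{5/4}$. Explicit networks of degree at most four attain all of these bounds.

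## I. Introduction

In a large network only a few nodes can usually be actuated, and finding the best ones is a hard combinatorial problem. Before solving it, a designer would like to know how much can be lost by a poor choice. This question is especially relevant for averaging and diffusion dynamics, whose slow modes lie near or on the stability boundary.

One line of research selects actuators using the controllability Gramian [3], [4]. Another uses Riccati equations [2], [5], for which even constant-factor approximation is intractable in general [6]. A third concerns leader selection in consensus networks, where the selected nodes apply a fixed local feedback and performance is governed by effective resistances [7], [8].

The ratio between the worst and best selections was bounded for Kalman filtering by Zhang, Ayoub and Sundaram [2], and for optimal feedback control by Summers and Ruths [1]. For normal dynamics with spectral radius $\rho<1$, the bound of [1] on the ratio of average costs is $1/(1-\rho^2)$. Yet the experiments in [1] on marginally stable networks, where this bound is infinite, show moderate ratios. This raises a question that, to our knowledge, has not been studied: *how large can the ratio really become as a connected network approaches the stability boundary?*

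We answer it for consensus dynamics $A=\rho W$, where $W$ is a connected symmetric stochastic matrix whose diagonal and nonzero entries are at least a fixed $w\le1/5$. Inputs act on single nodes and the cost matrices are identities. Put $\tau=1/(1-\rho)$. Our main result is that the largest ratio has order $1+\Phi$ for the average cost and $1+\hat\Phi$ for the worst-case cost, where

| | $k=1$ | $2\le k\le n/2$ |
|---|---|---|
| $\Phi$ | $\min\{\tau/n,\ n^{1/4}\}$ | $\min\{k\tau/n,\ (k/n)^{1/4}\tau^{1/2},\ (nk)^{1/2}\}$ |
| $\hat\Phi$ | $\min\{\tau/n^{1/2},\ n^{3/8}\}$ | $\min\{(k/n)^{1/2}\tau,\ n^{3/4}k^{5/4}\}$ |

Thus the ratio saturates before the stability boundary is reached, and one actuator behaves differently from two. Maximizing over $n$ replaces the order $\tau$ of [1] by the sharp orders $\tau^{1/5}$ for $k=1$ and $\min\{(k\tau)^{1/3},\tau^{1/2}\}$ for $k\ge2$. We also improve the bound of [1] for all symmetric stable dynamics with identity state cost and $k<n/2$.

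Section II describes the model. Section III proves the bounds and constructs networks that attain them. Section IV treats standard topologies, and Section V concludes.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $w$, and $a\asymp b$ if also $b\lesssim a$. Eigenvalues $\lambda_i$ of a symmetric matrix are in decreasing order. The pseudoinverse of $L$ is $L^\dagger$. For a node set $S$, $\|y\|_S^2=\sum_{v\in S}y(v)^2$. We set $1/0=\infty$.

## II. Preliminaries

### A. Optimal feedback control

Consider the system $x_{t+1}=Ax_t+B_Su_t$ with symmetric $A$ and cost
$$\sum_{t\ge0}\left(\|x_t\|^2+u_t^TR_Su_t\right),\qquad R_S\succ0 .$$
Here $B_S$ has one column for each actuator in $S$. Put $G=B_SR_S^{-1}B_S^T$. If $(A,B_S)$ is stabilizable, the optimal cost is $x_0^TP_Sx_0$, where $P=P_S\succeq I$ solves
$$P=I+A(P^{-1}+G)^{-1}A. \tag{1}$$
The closed-loop matrix $A_c=(I+GP)^{-1}A$ is Schur stable.

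**Actuator selection.** As in [1], the average and worst-case costs are $J(S)=\operatorname{tr}P_S$ and $\hat J(S)=\lambda_1(P_S)$. Let $J_{opt}$ and $\hat J_{opt}$ be their minima over $|S|=k$. We study
$$r=\max_{|S|=k}\frac{J(S)}{J_{opt}},\qquad \hat r=\max_{|S|=k}\frac{\hat J(S)}{\hat J_{opt}}.$$

### B. Consensus networks

Fix $w>0$. A *consensus network* is a symmetric stochastic matrix $W$ whose graph is connected and whose diagonal entries and nonzero entries are all at least $w$. The dynamics matrix is $A=\rho W$ with $0<\rho\le1$. For these networks we take $B_S=[e_v]_{v\in S}$ and $R_S=I$, so $G$ is a coordinate projection. Every nonempty $S$ is stabilizing, because $W\succeq(2w-1)I$ and the eigenvalue $1$ is simple with a positive eigenvector.

The Laplacian $L=I-W$ has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_n\le2$. The effective resistance is $\mathcal R(a,b)=(e_a-e_b)^TL^\dagger(e_a-e_b)$. We use three standard facts.

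- **Resistance** [12]. $\mathcal R$ is a metric, it is at most $1/w$ across an edge, and deleting edges cannot decrease it. Also $\big[(L+e_ve_v^T)^{-1}\big]_{aa}=1+\mathcal R(a,v)$.
- **Kron reduction** [13]. The Schur complement $L_X$ of $L$ onto a set $X$ of at least two nodes is the Laplacian of a connected weighted graph on $X$ with the same effective resistances. Moreover $f^TL_Xf=y^TLy$, where $y$ is the harmonic extension of $f$.
- **Foster's theorem** [14]. A connected graph on $m$ nodes with edge weights $c_{ab}$ satisfies $\sum_{\{a,b\}}c_{ab}\mathcal R(a,b)=m-1$.

## III. Bounds on the ratio between worst and best selections

We first treat all symmetric stable dynamics. We then derive upper bounds for consensus networks and show that they are attained.

### A. Bound for symmetric stable dynamics

The following factorization reduces (1) to a classical matrix equation [11]. We claim no novelty for it.

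**Lemma 1.** *Let $(A,B_S)$ be stabilizable. Put $Z=P^{-1}+G$, $Y=Z+A^2$ and $K=Y^{-1/2}AY^{-1/2}$. Then $K$ is similar to $A_c$, and*
$$F_\pm:=(I\pm A)^2+G=Y^{1/2}(I\pm K)^2Y^{1/2}.$$
*The matrix $F=Y^{1/2}(I-K^2)Y^{1/2}$ is positive definite and satisfies*
$$FF_+^{-1}F=F_-,\qquad 2Z=F+(I-A^2)+G. \tag{2}$$

*Proof.* Equation (1) gives $YZ^{-1}A=AP$. Since $A_c=P^{-1}Z^{-1}A$, we get $Y^{-1}A=PA_cP^{-1}$. Hence $K$ is similar to $A_c$ and its eigenvalues lie in $(-1,1)$.

The Woodbury identity applied to (1) gives $P^{-1}=I-AY^{-1}A$. Equivalently,
$$Y+AY^{-1}A=I+A^2+G.$$
Adding $\pm2A$ gives the formula for $F_\pm$, and hence the first identity in (2). Adding $F=Y-AY^{-1}A$ gives the second. ∎

**Theorem 1.** *Let $A$ be symmetric with spectral radius $\rho<1$, and let the input vectors and the matrices $R_S\succ0$ be arbitrary. Then*
$$r\le1+\frac{2k}{n}\,\frac{\rho^2}{1-\rho^2}.$$
*If $A\succeq0$, the factor $2$ can be dropped.*

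*Proof.* Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $K$. The pencil $(F_-,F_+)$ has eigenvalues $\big((1-\nu_i)/(1+\nu_i)\big)^2$.

The span of the top $i+k$ eigenvectors of $A$ meets $\ker G$ in dimension at least $i$. On this intersection,
$$\frac{y^TF_-y}{y^TF_+y}\le\left(\frac{1-\lambda_{i+k}(A)}{1+\lambda_{i+k}(A)}\right)^2 .$$
The min-max principle gives $\nu_i\ge\lambda_{i+k}(A)$ for $i\le n-k$. Replacing $A$ by $-A$ gives $\nu_{i+k}\le\lambda_i(A)$.

Put $\psi(\lambda)=\lambda^2/(1-\lambda^2)$. We have $P\succeq\sum_t(A_c^t)^TA_c^t$, and the squared Frobenius norm of $A_c^t$ is at least $\sum_i\nu_i^{2t}$. Therefore
$$J(S)\ge n+\sum_i\psi(\nu_i)\ge n+\sum_i\psi(\lambda_i(A))-2k\psi(\rho).$$
The last step holds because the interlacing inequalities lose at most $k$ positive and $k$ negative eigenvalues of $A$. If $A\succeq0$, they lose at most $k$ in total.

The quantity $n+\sum_i\psi(\lambda_i(A))$ is the cost with no actuators, which bounds every $J(S)$ from above. So any two selections differ in cost by at most $2k\psi(\rho)$. Dividing by $J_{opt}\ge n$ finishes the proof. ∎

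**Discussion.** The bound of [1] is $1+\psi(\rho)$, so Theorem 1 gains the factor $2k/n$ in the second term. The version for $A\succeq0$ is approached by $A=\operatorname{diag}(\rho I_k,0)$ with $n\ge2k$, node inputs and $R_S\to0$. Interlacing is used in a similar spirit in [9] to limit the benefit of adding links. Theorem 1 still diverges as $\rho\to1$, and removing the divergence requires connectivity.

### B. Bounds for consensus networks

Let $s_1(S)\ge\dots\ge s_n(S)$ be the eigenvalues of $(L^2+G)^{-1/2}$. In particular,
$$s_1(S)=\max_{y\neq0}\frac{\|y\|}{\mathcal E(y)},\qquad \mathcal E(y)^2:=\|Ly\|^2+\|y\|_S^2 .$$
The next lemma shows that these numbers determine the costs up to constants. An analogous matrix gives the optimal $H_\infty$ norm of symmetric continuous-time systems [10].

**Lemma 2.** *For every nonempty $S$ and every $i$, $\lambda_i(P_S)\asymp\min\{\tau,s_i(S)\}$.*

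*Proof.* Put $M=F_-^{1/2}$. Since $4w^2I\preceq F_+\preceq5I$, the first identity in (2) gives $4w^2M^2\preceq F^2\preceq5M^2$. The square root is operator monotone, so
$$2wM\preceq F\preceq\sqrt5\,M,\qquad I-A\preceq M,\qquad G\preceq M.$$
Also $0\preceq I-A^2\preceq2(I-A)$. The second identity in (2) now gives $wM\preceq Z\preceq3M$. Hence $P\succeq Z^{-1}\succeq M^{-1}/3$.

Conversely, $P\preceq I+w^{-1}AM^{-1}A$ by (1). Since $I-A\preceq M$,
$$\|M^{-1/2}Ay\|\le\|M^{-1/2}y\|+\|M^{-1/2}(I-A)y\|\le\|M^{-1/2}y\|+\sqrt2\,\|y\|.$$
Together with $I\preceq\sqrt5M^{-1}$, this gives $P\preceq CM^{-1}$.

Finally, $I-A=\rho L+\tau^{-1}I$. So $M^2$ lies between two constant multiples of $L^2+G+\tau^{-2}I$, and the min-max principle gives the claim. ∎

**Lemma 3.** *Let $|S|=k\ge1$. Then $s_i(S)\le1/\mu_i$ for all $i$, and $s_i(S)\ge1/\mu_{i+k}$ for $i\le n-k$. Moreover,*
$$s_1(S)\ge\sqrt{n/k},\qquad \sum_is_i(S)\le2\sum_a\Big(1+\min_{v\in S}\mathcal R(a,v)\Big). \tag{3}$$

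*Proof.* The first two claims are interlacing for a rank-$k$ perturbation of $L^2$. The constant vector gives the bound on $s_1$.

Operator monotonicity gives $L+G\preceq2(L^2+G)^{1/2}$, so $\sum_is_i\le2\operatorname{tr}(L+G)^{-1}$. Now use $L+G\succeq L+e_ve_v^T$ for each $v\in S$. ∎

The next lemma is the main geometric step. It says that very slow modes force many moderately slow modes, which $k$ actuators cannot all remove. Network reduction and Foster's theorem are combined in a related way in the study of cover times [15].

**Lemma 4.** *Let $1\le j\le k\le n/2$ and $h=\mu_{2k}^{-1/2}$. Then*
$$\max_{a,b}\mathcal R(a,b)\lesssim kh,\qquad \sum_{i>j}\frac1{\mu_i}\lesssim\frac{nkh}{j}. \tag{4}$$

*Proof.* Call a set *$H$-separated* if its pairwise resistances are at least $H$.

*Step 1: separated sets produce small eigenvalues.* Let $H\ge32/w$, and let $X$ be $H$-separated with $|X|=m\ge2$. Foster's theorem for $L_X$ gives $\operatorname{tr}L_X\le2m/H$. So at least $m/2$ eigenvalues of $L_X$ are at most $4/H$. For $f$ in the span of their eigenvectors, the harmonic extension $y$ satisfies
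$$y^TLy\le4\|f\|^2/H.$$

Put $\ell=\lfloor wH/16\rfloor\ge wH/32$. Points of $X$ are at graph distance at least $wH$ from each other. From each $a\in X$, take the first $\ell$ nodes of a shortest path to another point of $X$. These short paths are disjoint.

For $b$ on the path starting at $a$, the Cauchy–Schwarz inequality bounds $y(a)^2$ by $2y(b)^2$ plus $2\ell$ times the sum of squared differences of $y$ along that path. Average over $b$ and sum over $a$ to get
$$\|f\|^2\le\frac2\ell\|y\|^2+\frac{2\ell}{w}\,y^TLy\le\frac2\ell\|y\|^2+\frac12\|f\|^2 .$$
Thus $y^TLy\le16\|y\|^2/(H\ell)$ on a space of dimension at least $m/2$. It follows that
$$\mu_{\lceil m/2\rceil}\le\frac{512}{wH^2}.$$

Since $h\ge1/\sqrt2$, we can fix $H\asymp h$ with $H\ge32/w$ and $512/(wH^2)<\mu_{2k}$. A maximal $H$-separated set $X_0$ then has fewer than $4k$ points. By maximality, every node is within resistance $H$ of $X_0$.

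*Step 2: passing to a coarser scale.* Put $t=\lceil4k/j\rceil$, and let $X$ be a maximal $8tH$-separated set. We claim that $|X|\le j$.

Suppose $|X|\ge2$ and take $a\in X$. Along a path from $a$ to another point of $X$, the function $\mathcal R(a,\cdot)$ changes by at most $1/w\le H$ per step. So for each $i=0,\dots,t-1$ it takes a value in $[4iH,4iH+H]$. Hence $X_0$ contains a point whose resistance from $a$ lies in $[4iH-H,4iH+2H]$.

These $t$ points are distinct and lie at resistance less than $4tH$ from $a$. Points obtained from different $a$ are therefore also distinct. So $t|X|\le4k$, which proves the claim.

Every node is within resistance $8tH\lesssim kh/j$ of $X$. Taking $j=1$ gives the first bound in (4). Lemma 3 applied to $X$ gives
$$\sum_{i>j}\frac1{\mu_i}\le\sum_is_i(X)\lesssim\frac{nkh}{j}.\qquad∎$$

For $j=k$, (4) recovers the known estimate $\mu_{2k}\gtrsim k^2/n^2$ (cf. [16]). We need it for smaller $j$ as well.

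**Theorem 2.** *For every consensus network, every $0<\rho\le1$ and every $1\le k\le n/2$,*
$$r\lesssim1+\Phi,\qquad \hat r\lesssim1+\hat\Phi,$$
*with $\Phi$ and $\hat\Phi$ as defined in Section I.*

*Proof.* Put $h=\mu_{2k}^{-1/2}$. Lemmas 2 and 3, with $P_S\succeq I$, give
$$J_{opt}\gtrsim n+\sum_{i>k}\min\{\tau,1/\mu_i\},\qquad \hat J_{opt}\gtrsim\min\Big\{\tau,\max\big\{\sqrt{n/k},\,h^2\big\}\Big\}. \tag{5}$$
For every $S$ and $1\le j\le k$, they also give
$$J(S)\lesssim j\tau+\sum_{i>j}\min\{\tau,1/\mu_i\},\qquad \hat J(S)\lesssim\tau. \tag{6}$$
Taking $j=k$ shows that $r\lesssim1+k\tau/n$.

If $h^2\ge\tau$, then $J_{opt}\gtrsim k\tau$ and $\hat J_{opt}\gtrsim\tau$, so both ratios are bounded. Likewise $\hat r\lesssim1$ if $\tau\le\sqrt{n/k}$. We may therefore assume that
$$J_{opt}\gtrsim n+kh^2,\qquad \hat J_{opt}\gtrsim\max\big\{\sqrt{n/k},\,h^2\big\}, \tag{7}$$
using the first bound for $r$ and the second for $\hat r$. In particular, $\hat r\lesssim(k/n)^{1/2}\tau$.

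*The case $k\ge2$.* By Lemma 2, (3) and (4), every $S$ satisfies $\hat J(S)\le J(S)\lesssim nkh$. By (7), $J_{opt}\gtrsim h\sqrt{nk}$ and $\hat J_{opt}\gtrsim h(n/k)^{1/4}$. Hence
$$r\lesssim\sqrt{nk},\qquad \hat r\lesssim n^{3/4}k^{5/4}.$$

It remains to obtain the middle term of $\Phi$. By (4), (6) and (7),
$$r\lesssim\frac{j\tau}{n}+\frac{\sqrt{nk}}{j}\qquad(1\le j\le k).$$
The two terms are equal at
$$j_*=n^{3/4}k^{1/4}\tau^{-1/2}, \tag{8}$$
where each equals $(k/n)^{1/4}\tau^{1/2}$. If $1\le j_*\le k$, take $j=\lceil j_*\rceil$. If $j_*>k$, the first term of $\Phi$ is smaller than the middle one. If $j_*<1$, the third term is smaller. Both of those bounds have already been proved.

*The case $k=1$.* Let $S=\{v\}$ and write $y=\bar y\mathbf 1+f$ with $f\perp\mathbf 1$. Here $h^2=1/\mu_2$, so
$$\|f\|\le h^2\|Ly\|,\qquad f^TLf\le h^2\|Ly\|^2.$$
We may assume $f(v)\ge0$. Follow a simple path from $v$ to a node where $f\le0$, and sum the increments of $\max\{f,0\}^2$ along it. The Cauchy–Schwarz inequality gives
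$$f(v)^2\le2\|f\|\,(f^TLf/w)^{1/2}\lesssim h^3\|Ly\|^2 .$$
Since $\|y\|\le\sqrt n\,(|y(v)|+|f(v)|)+\|f\|$, we obtain
$$s_1(S)\lesssim\sqrt n\,h^{3/2}+h^2.$$

By Lemmas 2 and 3 and by (5), $J(S)\lesssim s_1(S)+J_{opt}$ and $\hat J(S)\lesssim s_1(S)$. By (7), $J_{opt}\gtrsim n^{1/4}h^{3/2}$ and $\hat J_{opt}\gtrsim n^{1/8}h^{3/2}$, and both are $\gtrsim h^2$. Hence $r\lesssim n^{1/4}$ and $\hat r\lesssim n^{3/8}$. ∎

### C. Networks that attain the bounds

There is an absolute constant $c>0$ such that, for every $N\ge4$, some graph on $N$ nodes has maximum degree three and Laplacian spectral gap at least $c$. For even $N$ take a cubic expander [17], and for odd $N$ subdivide one edge of such a graph. We call these graphs *beads*.

Arrange beads in a row, join consecutive beads by paths called *links*, and attach a pendant path called the *tail* to the first bead. The paths are attached at distinct bead nodes, called *ports*, so all degrees are at most four. Let $L$ be one fifth of the graph Laplacian. Then $W=I-L$ is a consensus network for every $w\le1/5$.

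Let $\Lambda$ be the total number of nodes in the links and the tail. By spreading $k'\le\Lambda$ actuators evenly over these nodes, we can ensure that every maximal run of unactuated path nodes has at most
$$g=\lceil\Lambda/(k'+1)\rceil$$
nodes. Each such run is adjacent to an actuator or a port.

**Lemma 5.** *Place $k'$ actuators on the paths as above.*

*(a) After adding one actuator to each bead, $\sum_is_i\lesssim n+\Lambda g$.*

*(b) Suppose there are at most two beads, each with at least $\max\{q,n/10\}$ nodes, where $q\ge1$. Then $q$ actuators can be added to each bead so that $s_1\lesssim\sqrt{n/q}+g^2$.*

*Proof.* Resistances within a bead are bounded by a constant. So each bead node is within resistance $O(1)$ of an actuator, and each path node is within $O(g)$. Part (a) follows from (3).

For (b), let $E$ be a bead with $N$ nodes, and let $L_E$ be one fifth of its own Laplacian. Actuate the $q$ nodes $a\in E$ with the smallest values of $\sum_p(L_E^\dagger e_p)(a)^2$, where $p$ runs over the ports of $E$. The sum of these values over all of $E$ is $O(1)$, so their sum over the chosen nodes is $O(q/N)$.

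Given $y$, write $y|_E=\bar y\mathbf 1+f$ with $f\perp\mathbf 1$. Then $\|f\|^2\lesssim y^TLy$, and
$$f=L_E^\dagger\big((Ly)|_E\big)-\sum_p\varphi_pL_E^\dagger e_p .$$
Here $\varphi_p$ is one fifth of the difference of $y$ across the edge leaving $E$ at $p$, so $\varphi_p^2\le y^TLy$. It follows that
$$\|f\|_{S\cap E}^2\lesssim\|Ly\|^2+(q/N)\,y^TLy.$$
Since $q\bar y^2\le2\|y\|_S^2+2\|f\|_{S\cap E}^2$, we get
$$N\bar y^2+\|f\|^2\lesssim(n/q)\,\mathcal E(y)^2+y^TLy. \tag{9}$$

Now consider a run adjacent to an actuator or port $a$. The sum of $y^2$ over the run is at most $2g\,y(a)^2$ plus $2g^2$ times the sum of squared differences along the run, including the edge to $a$. At a port, $g\,y(a)^2\lesssim N\bar y^2+g\,y^TLy$, because $g\le n\lesssim N$.

Sum over all runs and beads. Using (9) and $y^TLy\le\|y\|\,\mathcal E(y)$, we find
$$\|y\|^2\lesssim(n/q+g)\,\mathcal E(y)^2+g^2\|y\|\,\mathcal E(y).$$
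Thus $\|y\|\lesssim(\sqrt{n/q}+g^2)\,\mathcal E(y)$. ∎

**Theorem 3.** *Let $w\le1/5$, $0<\rho\le1$ and $1\le k\le n/2$. There is a consensus network on $n$ nodes with $r\gtrsim1+\Phi$, and there is one with $\hat r\gtrsim1+\hat\Phi$. Both have maximum degree at most four.*

*Proof.* Both ratios are at least one, and $\Phi,\hat\Phi\le n^2$. So we may assume that $n$ exceeds a large constant. We use Lemma 2 throughout.

*The case $k=1$.* Take one bead and a tail of $\ell\le\sqrt n$ nodes, numbered from the free end. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Set $y(i)=\chi(i/\ell)$ on the tail and $y=1$ on the bead.

For $\ell\ge6$ we have $y(1)=0$, $\|y\|^2\ge n/2$ and $\|Ly\|^2\lesssim\ell^{-3}$. Actuating the free end therefore gives
$$s_1\gtrsim\sqrt n\,\ell^{3/2}.$$

Apply Lemma 5 with $k'=0$, $g=\ell$ and $q=1$. For $\ell=\lfloor n^{1/2}\rfloor$, part (a) gives $J_{opt}\lesssim n$, so
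$$r\gtrsim\min\{\tau,n^{5/4}\}/n=\Phi.$$
For $\ell=\lfloor n^{1/4}\rfloor$, part (b) gives $\hat J_{opt}\lesssim\sqrt n$, so
$$\hat r\gtrsim\min\{\tau,n^{7/8}\}/\sqrt n=\hat\Phi.$$

*A poor selection for $k\ge2$.* Let $1\le j\le j_{\max}:=\max\{1,\lfloor k/16\rfloor\}$. Take a tail of $k$ nodes and $j$ links of $\ell\ge1$ nodes each, with $j\ell\le n/4$. Divide the remaining nodes as equally as possible among $j+1$ beads. Each bead has at least $\lfloor n/(8j)\rfloor\ge4$ nodes.

Let $L'$ be the scaled Laplacian of the network with the tail removed. Consider the functions that are constant on each bead and linear along each link. They form a space of dimension $j+1$ on which the Rayleigh quotient of $L'$ is $O(j/(n\ell))$. So the $j+1$ smallest eigenvalues of $L'$ are $O(j/(n\ell))$.

Within the span of their eigenvectors, the functions that vanish at the port of the tail form a space of dimension at least $j$. Extend such a function $y$ by zero to the tail. Then $Ly$ is $L'y$ extended by zero. If $S$ is the tail, we get $\mathcal E(y)\lesssim j\|y\|/(n\ell)$ on this space. Hence
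$$s_j(S)\gtrsim n\ell/j. \tag{10}$$

*Average cost.* Take $\ell=\lfloor\sqrt{nk}/(4j)\rfloor$, so that $\Lambda\lesssim\sqrt{nk}$. Place one actuator in each bead and $k'=k-j-1$ on the paths. Then $g\lesssim\sqrt{n/k}$, and Lemma 5(a) gives $J_{opt}\lesssim n$. By (10),
$$r\gtrsim\frac jn\min\Big\{\tau,\frac{n\ell}{j}\Big\}\gtrsim\min\Big\{\frac{j\tau}{n},\ \frac{\sqrt{nk}}{j}\Big\}.$$
Choose the integer $j\in[1,j_{\max}]$ nearest to the value $j_*$ in (8). Since $j_{\max}\asymp k$, this gives $r\gtrsim\Phi$.

*Worst-case cost.* Take $j=1$ and $\ell=\lfloor n^{1/4}k^{3/4}/4\rfloor$, so that $\Lambda\lesssim n^{1/4}k^{3/4}$. Place $q=j_{\max}$ actuators in each of the two beads and $k'=k-2q$ on the paths. Then $g\lesssim(n/k)^{1/4}$, and Lemma 5(b) gives $\hat J_{opt}\lesssim\sqrt{n/k}$. By (10),
$$\hat r\gtrsim\frac{\min\{\tau,n\ell\}}{\sqrt{n/k}}\gtrsim\hat\Phi.\qquad∎$$

Maximizing over the network size gives a result that can be compared directly with the bound of [1].

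**Corollary 1.** *Fix $w\le1/5$, $\rho<1$ and $k$. Over all consensus networks with $n\ge2k$ nodes,*
$$\sup r\asymp\begin{cases}\tau^{1/5},&k=1,\\ \min\{(k\tau)^{1/3},\ \tau^{1/2}\},&k\ge2.\end{cases}$$

*Proof.* For $k=1$ we have $\Phi\le(\tau/n)^{1/5}(n^{1/4})^{4/5}=\tau^{1/5}$. This order is attained at $n=\max\{2,\lceil\tau^{4/5}\rceil\}$.

For $k\ge2$, the middle term of $\Phi$ is at most $\tau^{1/2}$. The geometric mean of the middle and last terms, with weights $2/3$ and $1/3$, is $(k\tau)^{1/3}$. The smaller of these two orders is attained at $n=\max\{2k,\lceil\tau^{2/3}k^{-1/3}\rceil\}$. Now apply Theorems 2 and 3. ∎

**Discussion.** The jump between one and two actuators has a simple cause. A single actuator cannot remove a slow mode other than the average, since $s_1\ge1/\mu_2$ wherever it is placed. A bottleneck therefore hurts the best selection too. Two actuators can be placed on opposite sides of a bottleneck, or wasted on the same side.

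The exponent $1/4$ depends on the use of optimal feedback. Take $\rho=1$ and actuate the free end of a tail of length $\sqrt n$ attached to one bead. The leader selection cost $\operatorname{tr}(L+G)^{-1}$ of [8] is then of order $n^{3/2}$, whereas $J\asymp n^{5/4}$. The optimal controller drives the end of the tail past zero to drain the bead faster.

Theorems 2 and 3 extend to cost matrices lying between fixed positive multiples of the identity, since this changes every cost by a bounded factor.

## IV. Examples

We evaluate the bounds analytically on three standard topologies, with $\rho=1$ and $k\le n/2$. If $D$ is the largest effective resistance, Lemmas 2 and 3 give
$$r\lesssim\frac{n(1+D)}{n+\sum_{i>k}1/\mu_i}. \tag{11}$$

*Paths.* Here $D\asymp n$ and $\mu_{i+1}\asymp i^2/n^2$. Lemma 3 gives $J_{opt}\gtrsim n^2/k$ and $\hat J_{opt}\gtrsim n^2/k^2$. Even spacing attains both orders, by (3) and the estimate for runs in the proof of Lemma 5.

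Placing all actuators at one end gives $s_1\gtrsim n^2$, by the argument for (10). By (3), no selection costs more than $O(n^2)$. Hence $r\asymp k$ and $\hat r\asymp k^2$, independently of $n$. For comparison, [1] reports worst-case cost ratios of about $4$ for one actuator and $80$ for ten, on a path with different boundary weights.

*Square grids.* Here $D\lesssim\log n$ and $\mu_i\lesssim i/n$, so (11) gives $r\lesssim\log n/\log(n/k)$. For fixed $\varepsilon>0$ and $k\le n^{1-\varepsilon}$, all selections have comparable average cost.

*Expanders.* Suppose $\mu_2$ is bounded below, and allow the constants to depend on that bound. Then $D\lesssim1$, so $r\lesssim1$. Writing $y=\bar y\mathbf 1+f$ as before, we have $\|f\|\lesssim\|Ly\|$ and $\sqrt k\,|\bar y|\le\|y\|_S+\|f\|$. Thus $s_1(S)\asymp\sqrt{n/k}$ for every $S$, and $\hat r\lesssim1$ as well. This agrees with the weak dependence on placement that [1] observed in random graphs.

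## V. Conclusions

For undirected consensus networks with weights bounded below and at most half of the nodes actuated, we have determined up to constants the largest factor by which actuator selection can change the optimal feedback cost. The answer covers the stable range and the stability boundary, for both average and worst-case costs. The optimal dependence of the constants on $w$ remains open, as does the corresponding question for directed networks, where the factorization in Lemma 1 is not available.

## References

[1] T. Summers and J. Ruths, "Performance bounds for optimal feedback control in networks," arXiv:1707.04528, 2017.

[2] H. Zhang, R. Ayoub, and S. Sundaram, "Sensor selection for Kalman filtering of linear dynamical systems: Complexity, limitations and greedy algorithms," *Automatica*, vol. 78, 2017.

[3] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

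[4] T. Summers, F. Cortesi, and J. Lygeros, "On submodularity and controllability in complex dynamical networks," *IEEE Trans. Control Netw. Syst.*, vol. 3, 2016.

[5] T. Summers, "Actuator placement in networks using optimal control performance metrics," *IEEE Conf. Decision and Control*, 2016.

[6] L. Ye, N. Woodford, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[7] S. Patterson and B. Bamieh, "Leader selection for optimal network coherence," *IEEE Conf. Decision and Control*, 2010.

[8] F. Lin, M. Fardad, and M. R. Jovanović, "Algorithms for leader selection in stochastically forced consensus networks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[9] M. Siami and N. Motee, "Growing linear consensus networks endowed by spectral systemic performance measures," arXiv:1706.07832, 2017.

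[10] C. Lidström and A. Rantzer, "Optimal $H_\infty$ state feedback for systems with symmetric and Hurwitz state matrix," *American Control Conf.*, 2016.

[11] J. C. Engwerda, A. C. M. Ran, and A. L. Rijkeboer, "Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$," *Linear Algebra Appl.*, vol. 186, 1993.

[12] D. J. Klein and M. Randić, "Resistance distance," *J. Math. Chem.*, vol. 12, 1993.

[13] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, 2013.

[14] R. M. Foster, "The average impedance of an electrical network," in *Reissner Anniversary Volume*, 1949.

[15] J. Ding, J. R. Lee, and Y. Peres, "Cover times, blanket times, and majorizing measures," *Ann. of Math.*, vol. 175, 2012.

[16] R. Lyons and S. Oveis Gharan, "Sharp bounds on random walk eigenvalues via spectral embedding," *Int. Math. Res. Not.*, 2018.

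[17] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.
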